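# Tight Sample Bounds for a Two-Gain Adaptive $A^{-1/2}$ Algorithm With Applications to Simultaneous Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The simultaneous diagonalization algorithm of Chatterjee and Roychowdhury estimates $A^{-1/2}$ by adding $\eta_k(I-Wx_kx_k^TW)$ to a matrix $W$ for each sample $x_k$. We determine how far the choice of gains can accelerate this step. The samples are independent Gaussian vectors of dimension $d$ whose covariance $A$ has eigenvalues in $[1/\kappa,1]$. The recursion starts from a multiple of $I$, and the goal is $A^{-1/2}$ within a factor of two in the positive definite order. If the two terms of the update are given separate gains, an explicit schedule needs only $O(d\log\kappa)$ samples, with the same storage and order of work per sample. For large $\kappa$ and $d\ge C\log^4\kappa$, this is optimal: no nonnegative gains whose rank-one steps preserve positive definiteness can do better, even when they are chosen with knowledge of $A$ and of all the samples. In the same range, a single gain that keeps a fixed margin of definiteness needs $\Omega(d\sqrt\kappa)$ samples. The new schedule whitens the data, as simultaneous diagonalization requires, with $O(d\log^2\kappa)$ samples.

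**Index Terms**—Adaptive generalized eigen-decomposition, inverse square root, Riccati recursion, sample complexity.

## 1 Introduction

Chatterjee and Roychowdhury [1] diagonalize two matrices $A$ and $B$ from online observations in two stages. The first stage learns $W\approx A^{-1/2}$, and the second finds the eigenvectors of $WBW$. For samples $x_k\in\Re^d$ with correlation matrix $A$, the first stage is

$$W_k=W_{k-1}+\eta_k\left(I-W_{k-1}x_kx_k^TW_{k-1}\right).\tag{1}$$

It stores one symmetric matrix and uses one matrix-vector product and one rank-one update per sample. The convergence theorem of [1] is asymptotic, and the finite-sample behavior is left open there. We ask how few samples a recursion of this form can use.

### 1.1 Need for Two Gains

In the applications of [1], $A$ describes interference or within-class scatter, and its eigenvalues may differ by orders of magnitude. Weak directions need large gains, while stability in the strong directions needs small ones. It is therefore natural to weight the two terms of (1) separately:

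$$W_k=W_{k-1}+\alpha_kI-\beta_kW_{k-1}x_kx_k^TW_{k-1},\qquad W_0=\alpha_0I,\quad\alpha_0>0.\tag{2}$$

DEFINITIONS. *The gains are* admissible *if $\alpha_k\ge0$, $\beta_k\ge0$ and $\beta_kx_k^TW_{k-1}x_k<1$ for all $k\ge1$. A symmetric matrix $W$ is* accurate *if $\frac12A^{-1/2}\preceq W\preceq2A^{-1/2}$.*

The bound on $\beta_k$ says exactly that the rank-one subtraction leaves $W_{k-1}$ positive definite. Put $\gamma_k=\beta_k/(1-\beta_kx_k^TW_{k-1}x_k)$, which can take any value in $[0,\infty)$. By the Sherman–Morrison formula, (2) becomes

$$W_k=\left(W_{k-1}^{-1}+\gamma_kx_kx_k^T\right)^{-1}+\alpha_kI.\tag{3}$$

We use the following assumptions. Throughout, $c$ and $C$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm.

ASSUMPTION (A1). *$\kappa^{-1}I\preceq A\preceq I$, where $\kappa\ge2$.*

ASSUMPTION (A2). *The $x_k$ are independent with distribution $N(0,A)$.*

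### 1.2 State of the Art Methods for the Inverse Square Root

Later variants of (1) compute step sizes and search directions from the data [2]. The closest analysis we know is by Godichon-Baggioni, Lu and Portier [3]. They skip the samples for which $x_k^TW_{k-1}x_k$ is too large, prove strong consistency, and suggest a nonasymptotic study of the dimension dependence as further work. We know of no published sample bound, upper or lower, for (2) as an estimator of $A^{-1/2}$.

Methods outside (2) can avoid any dependence of the sample size on $\kappa$. One can accumulate the sample covariance and factor it, or maintain $O(\log\kappa)$ shifted inverses and combine them by a quadrature rule [4]. Either gives an accurate matrix from $O(d)$ samples. Low-rank corrections of a known square root are studied in [5]. Our lower bounds concern (2), which has neither a factorization nor a second matrix.

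Several of our tools are classical. Recursion (3) is a Kalman covariance update, and Lemma 3 is the duality between filtering and control [6]. Occasionally adding a multiple of $I$ to a least squares covariance is a known device for tracking [7]. Our rational approximation is of Newman's type [8]. Turning such an approximation into a Stieltjes continued fraction is the idea behind the optimal grids of Ingerman, Druskin and Knizhnerman [9]. What is new is the evaluation of this fraction on a different noisy sample covariance at each level, and the lower bounds.

### 1.3 The Two-Gain Algorithm and Its Optimality

Under A1 and A2, we prove the following.

1) A schedule $(\alpha_k,\gamma_k)$ fixed in advance gives an accurate $W_N$ with $N=O((d+\log\log\kappa)\log\kappa)$ (Theorem 1). With a further factor $\log\kappa$, it also gives $W_NAW_N\approx I$.
2) If $\kappa\ge C$ and $d\ge C\log^4\kappa$, there is one matrix $A$ for which, with high probability, *no* admissible gains give an accurate $W_N$ with $N\le cd\log\kappa$ (Theorem 2).
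3) If $\alpha_k=\beta_k$ and $\beta_kx_k^TW_{k-1}x_k$ stays below a fixed number less than one, then $\Omega(d\sqrt\kappa)$ samples are needed for large $\kappa\le e^{cd}$ (Theorem 3). This covers the skipping rule of [3] on independent samples.

Thus a second gain reduces the dependence on $\kappa$ from polynomial to logarithmic, and in the range of 2) no admissible gain rule can reduce it further.

Section 2 constructs the schedule. Sections 3 and 4 prove the lower bounds. Section 5 returns to simultaneous diagonalization, and Section 6 lists what remains open.

## 2 Adaptive Computation of $A^{-1/2}$ With Two Gains

We use three published results.

**F1** [10]. Let $p$ be a real polynomial of odd degree $2J+1$ whose zeros all have negative real part. Then the ratio of its odd part to its even part has an expansion

$$\frac{p(s)-p(-s)}{p(s)+p(-s)}=b_Js+\cfrac1{a_Js+\cfrac1{b_{J-1}s+\cdots+\cfrac1{a_1s+\cfrac1{b_0s}}}}\tag{4}$$

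with all $a_j,b_j>0$. The coefficients are found by Euclid's algorithm, as in Routh's stability test.

**F2** [11]. An $r\times h$ standard Gaussian matrix has norm at most $\sqrt r+\sqrt h+t$. If $r\ge h$, its smallest singular value is at least $\sqrt r-\sqrt h-t$. Each bound fails with probability at most $e^{-t^2/2}$.

**F3** [12]. Let $Y=\sum_iw_i\xi_i^2$, with $w_i\ge0$ and $\xi_i$ independent standard normal. Each of the events $Y-E[Y]>2|w|\sqrt x+2x\max_iw_i$ and $E[Y]-Y>2|w|\sqrt x$ has probability at most $e^{-x}$.

Fix $0<\varepsilon\le1$. Let $\ell=1+\lceil\log_{16}\kappa\rceil$, $\nu=\lceil\log_9(30/\varepsilon)\rceil$ and $J=\nu\ell$. The algorithm, with block length $m$, is as follows.

**Step 1.** Compute the coefficients (4) of $p(s)=(s+1)\prod_{i=0}^{\ell-1}(s+4^{-i})^{2\nu}$, and set $\alpha_0=b_0$.

**Step 2.** Divide $N=Jm$ samples into $J$ consecutive blocks. Within block $j$, run (2) with $\gamma_k=a_j/m$, that is, with $\beta_k=\gamma_k/(1+\gamma_kx_k^TW_{k-1}x_k)$.

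**Step 3.** Use $\alpha_k=b_j$ for the last sample of block $j$, and $\alpha_k=0$ for the others.

Let $\hat A_j$ be the average of $x_kx_k^T$ over block $j$. This matrix is never formed, but by (3),

$$W_{jm}=\left(W_{(j-1)m}^{-1}+a_j\hat A_j\right)^{-1}+b_jI.\tag{5}$$

The scalar counterpart is $f_0=b_0$, $f_j(\lambda)=(f_{j-1}(\lambda)^{-1}+a_j\lambda)^{-1}+b_j$. Write $f=f_J$.

LEMMA 1. *For $\lambda\in[1/\kappa,1]$, we have $|\sqrt\lambda f(\lambda)-1|\le\varepsilon/12$.*

PROOF. The numbers $u_j=sf_j(s^2)$ satisfy $u_0=b_0s$ and $u_j=b_js+1/(a_js+1/u_{j-1})$. By (4), $u_J=(1-\rho)/(1+\rho)$ with $\rho=p(-s)/p(s)$. For $s>0$, every factor $(t-s)/(t+s)$ of $\rho$ has modulus at most one. For $s\in[\kappa^{-1/2},1]$, some $t=4^{-i}$ is within a factor two of $s$, and its factor has modulus at most $1/3$. Hence $|\rho|\le9^{-\nu}\le\varepsilon/30$, and $|u_J-1|\le\varepsilon/12$. ∎

The next lemma shows that the sampling errors of the blocks are not amplified by $\kappa$. Put $D=A^{1/2}$, $\Delta_j=D^{-1}\hat A_jD^{-1}-I$ and $\theta=\max_j\|\Delta_j\|$.

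LEMMA 2. *For arbitrary samples, the following hold:*

1) *If $\theta<1$, then $(1+\theta)^{-1}f(A)\preceq W_N\preceq(1-\theta)^{-1}f(A)$.*
2) *If $\theta\sqrt J<1$, then $\|DW_N-Df(A)\|\le\dfrac{\theta\sqrt J}{1-\theta\sqrt J}\,\|Df(A)\|$.*

PROOF. Let $H$ be the block tridiagonal matrix of the positive definite form

$$\frac{|y_1|^2}{b_0}+\sum_{j=1}^J\left(a_jy_j^T\hat A_jy_j+\frac{|y_{j+1}-y_j|^2}{b_j}\right),\qquad y_1,\dots,y_{J+1}\in\Re^d.$$

For $P\succ0$, the minimum over $y$ of $y^TPy+|y'-y|^2/b$ is $y'^T(P^{-1}+bI)^{-1}y'$. Eliminating $y_1,\dots,y_J$ in turn and using (5) shows that $W_N$ is the last diagonal block of $H^{-1}$. Define $\bar H$ in the same way with $A$ in place of every $\hat A_j$. The last diagonal block of $\bar H^{-1}$ is $f(A)$. Since $(1-\theta)\bar H\preceq H\preceq(1+\theta)\bar H$, part 1 follows.

The blocks of $\bar H^{-1}$ are $G_{jl}(A)$, where $G(\lambda)$ is the inverse of the scalar matrix $H_\lambda$ obtained by taking $d=1$ and $A=\lambda$. The matrix $H_\lambda$ is positive definite with nonpositive off-diagonal entries, so $G(\lambda)$ has nonnegative entries. Row $l\le J$ of $H_\lambda$ sums to at least $\lambda a_l$, and its last row sums to zero. Applying $G(\lambda)$ to the vector of row sums gives $\sum_{l\le J}\lambda a_lG_{jl}(\lambda)\le1$. Hence the matrices $S_{jl}=a_lAG_{jl}(A)$ satisfy

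$$S_{jl}\succeq0,\qquad\sum_{l\le J}S_{jl}^2\preceq\sum_{l\le J}S_{jl}\preceq I.\tag{6}$$

The entries $g_j=G_{j,J+1}(\lambda)$, with $g_0=0$, satisfy

$$(g_{j+1}-g_j)/b_j=(g_j-g_{j-1})/b_{j-1}+\lambda a_jg_j\qquad(1\le j\le J).$$

They therefore increase with $j$, and $0\le g_j\le f(\lambda)$.

Let $Z_j$ and $\bar Z_j$ be $D$ times the $(j,J+1)$ blocks of $H^{-1}$ and $\bar H^{-1}$. We have just shown that $\|\bar Z_j\|\le\|Df(A)\|$. The identity $H^{-1}=\bar H^{-1}-\bar H^{-1}(H-\bar H)H^{-1}$ gives

$$Z_j-\bar Z_j=-\sum_{l\le J}S_{jl}\Delta_lZ_l.$$

The right side is a block row of norm at most one, by (6), times a block column of norm at most $\theta\sqrt J\max_l\|Z_l\|$. Thus $\max_l\|Z_l\|\le\|Df(A)\|/(1-\theta\sqrt J)$. Taking $j=J+1$ proves part 2. ∎

THEOREM 1. *Let A1 and A2 hold, and let $0<\delta\le1/2$. The algorithm has $J=O(\log\kappa\,\log(2/\varepsilon))$ blocks. Each of the following holds with probability at least $1-\delta$:*

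1) *If $m\ge C\varepsilon^{-2}(d+\log(J/\delta))$, then $(1-\varepsilon)A^{-1/2}\preceq W_N\preceq(1+\varepsilon)A^{-1/2}$.*
2) *If $m\ge CJ\varepsilon^{-2}(d+\log(J/\delta))$, then $\|W_NAW_N-I\|\le\varepsilon$.*

PROOF. By F2 and a union bound over the blocks, $\theta\le\varepsilon/3$ in the first case and $\theta\sqrt J\le\varepsilon/8$ in the second. Lemmas 1 and 2 give part 1 directly. In the second case they give $\|DW_N-I\|\le\varepsilon/3$. Part 2 follows because $W_NAW_N=(DW_N)^T(DW_N)$. ∎

Assumption A2 is used only to bound $\theta$. The same conclusions hold for any sequence, dependent or not, whose block averages satisfy these bounds on $\theta$.

## 3 A Lower Bound for All Admissible Gains

The schedule above spends a block of order $d$ samples on each scale of the spectrum. We now show that this cannot be avoided. The method of proof has three steps:

1) express $W_N$ as the value of a control problem;
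2) show that samples near the end of the run cannot serve a weak direction without making $W_N$ too small in a stronger one; and
3) deduce that each scale needs its own $\Omega(d)$ samples.

LEMMA 3. *For admissible gains and every $v\in\Re^d$,*

$$v^TW_Nv=\min_{c\in\Re^N}\left\{\sum_{k=0}^N\alpha_k|z_k|^2+\sum_{k=1}^N\frac{c_k^2}{\gamma_k}\right\},\qquad z_N=v,\quad z_{k-1}=z_k-c_kx_k.\tag{7}$$

*When $\gamma_k=0$, we require $c_k=0$ and omit the term.*

PROOF. Completing the square gives

$$\min_t\left\{(v-tx_k)^TW_{k-1}(v-tx_k)+t^2/\gamma_k\right\}=v^TW_{k-1}v-\beta_k(x_k^TW_{k-1}v)^2.$$

Add $\alpha_k|v|^2$ and use induction on $k$. ∎

We call the vector $c$ in (7) a *control*, and the expression in braces its *cost*.

### 3.1 Data Model

Let $R=2^{13}$, and suppose $\kappa\ge R^6$ and $d\ge C\log^4\kappa$. Put

$$L=\left\lfloor\frac{\log\kappa}{2\log R}\right\rfloor,\quad n=\left\lfloor\frac d{2L}\right\rfloor,\quad h=\left\lfloor\frac d{32}\right\rfloor,\quad N=\left\lfloor\frac{dL}{160}\right\rfloor.$$

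Let $A$ be diagonal. For $\ell=1,\dots,L$, it equals $s_\ell^2$ on a coordinate subspace $E_\ell$ of dimension $n$, where $s_\ell=R^{-\ell}$. It equals one on the remaining subspace $F$, of dimension $r\ge d/2$. Then A1 holds.

By F2, F3 and a union bound, the following hold with probability at least $1-e^{-cd}$.

**R1.** $|A^{-1/2}x_k|^2\le2d$ for all $k\le N$.

**R2.** If $u=\sum_kc_kx_k$ involves at most $h$ consecutive samples, then its component in $F$ has norm at least $\frac12\sqrt r\,|c|$.

**R3.** The component of such a $u$ in $E_\ell$ has norm at most $2s_\ell\sqrt r\,|c|$, for every $\ell$.

For $2\le\ell\le L-1$, write

$$s=s_\ell,\qquad s'=s_{\ell-1}=Rs,\qquad T=\frac1{8s'},\qquad\zeta=\frac{ns'}{64}.$$

Let $X=[x_1\cdots x_N]$, and let $s\Xi$ and $s'\Xi'$ be its rows in $E_\ell$ and $E_{\ell-1}$. Let $P$ project onto all the other coordinates, and put $P^\perp=I-P$. Then $\Xi$ and $\Xi'$ are $n\times N$ standard Gaussian matrices independent of $PX$.

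Let $\Pi_k$ project $\Re^N$ onto its first $k$ coordinates. For $a\in[0,T]^N$ and $g\in[0,\zeta^{-1/2}]^N$, define

$$K=\sum_ka_k\Pi_kX^TPX\Pi_k,\qquad\Gamma=\mathrm{diag}(g),\qquad M=\Gamma(I+\Gamma K\Gamma)^{-1}\Gamma.\tag{8}$$

The next lemma is uniform in $a$ and $g$, which is what allows the gains to depend on the samples. The gains have only $2N$ degrees of freedom, while the deviation probabilities have exponent of order $n^2$.

LEMMA 4. *With probability at least $1-e^{-cd}$, for all $\ell$, $a$ and $g$,*

$$\mathrm{tr}\,\Xi'M\Xi'^T\ge\frac n2\mathrm{tr}M-\frac{3n}{s'},\qquad\mathrm{tr}\,\Xi M\Xi^T\le\frac{3n}2\mathrm{tr}M+\frac{5n}{s'}.\tag{9}$$

PROOF. Fix $\ell,a,g$ and condition on $PX$. Each trace on the left is a weighted chi-square sum with mean $n\,\mathrm{tr}M$ and weights at most $\|M\|\le1/\zeta$. Apply F3 with $x=n^2/64$, so that $x/\zeta=n/s'$ and

$$2|w|\sqrt x\le2\sqrt{(n\,\mathrm{tr}M)(n/s')}\le\tfrac n2\mathrm{tr}M+2n/s'.$$

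This gives (9), with 2 and 4 in place of 3 and 5, except with probability $2e^{-n^2/64}$.

On R1, the matrices $X$, $\Xi$, $\Xi'$ have Frobenius norm at most $\sqrt{2dN}$. Also $N\le d^2$, $T\le\sqrt\kappa$, $1/\zeta\le64\sqrt\kappa$ and $\|(I+\Gamma K\Gamma)^{-1}\|\le1$. Hence $n\,\mathrm{tr}M$ and the two traces are Lipschitz functions of $(a,g)$ with constant $(d\kappa)^{O(1)}$. A fixed grid of at most $(d\kappa)^{C_1N}$ points therefore approximates all three within $1/3$, for an absolute constant $C_1$. The resulting error in (9) is less than $1\le n/s'$.

Since $N\le dL$ and $n\ge d/(4L)$, a union bound over $\ell$ and the grid has total probability at most

$$2L\exp\left(C_1dL\log(d\kappa)-\frac{d^2}{1024L^2}\right).$$

This is at most $e^{-d}$ when $d\ge C\log^4\kappa$ with $C$ large. ∎

### 3.2 Each Scale Needs Its Own Samples

The rest of the argument is deterministic. Assume R1–R3 and (9), and take any admissible gains for which $W_N$ is accurate. Put $\tau_k=\sum_{j=k}^N\alpha_j$ and $\tau_{N+1}=0$. Since $W_N\preceq\tau_0I$, we have $\tau_0\ge1/(2s_L)$.

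Fix $2\le\ell\le L-1$. Let $q_1\le q\le q_2$ be the last indices at which $\tau_k$ exceeds $64/s$, $T$ and $T/2$, respectively. They exist because $\tau_0\ge R/(2s)$.

Call a control *late* if it is supported on $\{k>q:\gamma_k>0\}$. For a late control, put $u_k=X\Pi_kc=\sum_{j\le k}c_jx_j$ and

$$Q(c)=\sum_{k>q}\left(\frac{c_k^2}{\gamma_k}+\alpha_k|Pu_k|^2\right).$$

This form is positive definite on late controls. We regard its inverse $Q^{-1}$ as an $N\times N$ matrix by padding with zeros. Then $y^TQ^{-1}y=\sup_c(y^Tc)^2/Q(c)$, the supremum being over nonzero late controls and equal to zero if there are none.

LEMMA 5. *$\|\Xi'Q^{-1}\Xi'^T\|\le4/s'$.*

PROOF. Let $\chi=\sup_c|P^\perp u_N|^2/Q(c)$, which is finite. Accuracy gives $W_N\succeq P^\perp/(2s')$. Using the path $z_k=u_k$ in (7), we obtain

$$\frac{|P^\perp u_N|^2}{2s'}\le Q(c)+\sum_{k>q}\alpha_k|P^\perp u_k|^2.\tag{10}$$

The truncated control $\Pi_kc$ is also late, and it ends at $u_k$. Since $\tau_{q+1}\le T$, it satisfies $Q(\Pi_kc)\le Q(c)+T|Pu_k|^2$. The sum in (10) is therefore at most

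$$\chi\sum_{k>q}\alpha_k\left(Q(c)+T|Pu_k|^2\right)\le2T\chi Q(c).$$

Hence $\chi/(2s')\le1+2T\chi$, which gives $\chi\le4s'$. The lemma follows from $|P^\perp u_N|\ge s'|\Xi'c|$. ∎

LEMMA 6. *The smallest eigenvalue of $\Xi Q^{-1}\Xi^T$ is less than $1/(48s)$.*

PROOF. Let $M$ be the inverse of $Q+\zeta I$ on late controls, padded with zeros. It has the form (8). Indeed, take $a_k=\alpha_k$ and $g_k=(1/\gamma_k+\zeta)^{-1/2}$ for $k>q$, with $g_k=0$ if $\gamma_k=0$, and take $a_k=g_k=0$ for $k\le q$.

Since $M\preceq Q^{-1}$, Lemma 5 gives $\mathrm{tr}\,\Xi'M\Xi'^T\le4n/s'$. The two inequalities of (9) then give, in turn,

$$\mathrm{tr}M\le14/s',\qquad\mathrm{tr}\,\Xi M\Xi^T\le26n/s'.$$

Each eigenvalue of $Q$ below $\zeta$ contributes at least $1/(2\zeta)$ to $\mathrm{tr}M$. There are thus at most $28\zeta/s'<n/2$ of them. It follows that $Q^{-1}\preceq2M+\Lambda$ for some $\Lambda\succeq0$ of rank less than $n/2$.

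The kernel of $\Lambda\Xi^T$ has dimension at least $n/2$. Summing over an orthonormal basis of it gives

$$\frac n2\lambda_{\min}(\Xi Q^{-1}\Xi^T)\le2\,\mathrm{tr}\,\Xi M\Xi^T\le\frac{52n}{s'}.$$

Finally, $104/s'<1/(48s)$ because $R>4992$. ∎

LEMMA 7. *$q_2-q_1>h$.*

PROOF. Suppose that $q_2-q_1\le h$. Let $v$ be any unit vector in $E_\ell$, and let $c$ and $z_k$ attain the minimum in (7). By accuracy, the cost is at most $2/s$.

The $\alpha_k$ with $q_1\le k\le q_2$ sum to more than $64/s-T/2\ge32/s$. So some $i$ in this range has $|z_i|^2\le1/16$. The $\alpha_k$ with $q\le k\le q_2$ sum to more than $T/2$. So some $j$ in that range has $|z_j|^2\le4/(sT)=32R$.

The vector $z_j-z_i$ is a combination of at most $h$ consecutive samples. By R2, R3 and $s\le R^{-2}$,

$$|v^T(z_j-z_i)|\le4s|z_j-z_i|\le4R^{-2}\left(\sqrt{32R}+\tfrac14\right)<\tfrac14.$$

Hence $v^Tz_j\le1/2$.

Let $\tilde c$ be the restriction of $c$ to the indices $k>j$. It is a late control whose partial sums are $z_k-z_j$ for $k>j$, and zero before. Identifying $E_\ell$ with $\Re^n$, we have

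$$s\,v^T\Xi\tilde c=v^T(v-z_j)\ge\tfrac12,\qquad Q(\tilde c)\le2\cdot\frac2s+2T|z_j|^2\le\frac{12}s.$$

Thus $v^T\Xi Q^{-1}\Xi^Tv\ge1/(48s)$ for every unit $v$, contradicting Lemma 6. ∎

THEOREM 2. *Let $\kappa\ge C$ and $d\ge C\log^4\kappa$. There is a matrix $A$ satisfying A1 for which, under A2, the following holds with probability at least $1-e^{-cd}$. No choice of $\alpha_0$ and of admissible gains makes $W_k$ accurate at any $k\le cd\log\kappa$. The gains may depend on $A$ and on the entire sample sequence.*

PROOF. Use the data model of Section 3.1, in which $N\ge cd\log\kappa$. A shorter run can be padded with zero gains, so it suffices to consider $W_N$.

Suppose that $W_N$ is accurate. By Lemma 7, for each $2\le\ell\le L-1$, more than $h$ indices $k\ge1$ satisfy

$$R^{\ell-1}/16<\tau_k\le64R^\ell.$$

These ranges are disjoint for distinct even $\ell$. Therefore $N>h\lfloor(L-1)/2\rfloor\ge(d/40)(L/4)$, contrary to the choice of $N$. ∎

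With $\varepsilon=1/2$, Theorem 1 matches this bound up to a constant factor.

## 4 A Lower Bound for a Single Gain

We return to (1), so that $\alpha_k=\beta_k=\eta_k\ge0$ for $k\ge1$. The gains need not decrease.

ASSUMPTION (A3). *$\eta_kx_k^TW_{k-1}x_k\le1-\mu$ for all $k$, where $1/d\le\mu\le1/2$.*

Let $A$ have the eigenvalue $1/\kappa$ once, the eigenvalue $1024/\kappa$ on a subspace $E$ of dimension $n=\lfloor d/4\rfloor$, and the eigenvalue one on the remaining subspace $F$, of dimension $r\ge d/2$. Keep $h=\lfloor d/32\rfloor$.

Suppose $d\ge C$, $N\le d\sqrt\kappa$ and $\log\kappa\le cd$. By F2 and F3, with probability at least $1-e^{-cd}$, R1 and R2 hold and every sample has squared component at most $2048n/\kappa$ in $E$. We work on this event.

LEMMA 8. *Let A3 hold, and let $k_0\le N$ be the first index with $\sum_{j=0}^{k_0}\alpha_j\ge1$. Then $\sum_{k=k_0+1}^N\eta_k\le25(N/h+1)$.*

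PROOF. Put $\omega=\sqrt{\mu/(2d)}$. By A3 and R1, $\gamma_k|x_k|^2\le\eta_k/\omega^2$. If $W_{k-1}\succeq wI$ with $0<w\le\omega/2$, then (3) gives

$$W_k\succeq\left(\eta_k+\frac w{1+\eta_kw/\omega^2}\right)I\succeq\left(w+\tfrac34\eta_k\right)I.$$

By induction, $W_k\succeq\min\{\omega/2,\frac34\sum_{j\le k}\alpha_j\}I$. Hence $W_k\succeq(\omega/2)I$ for $k\ge k_0$. Since $|x_k|^2\ge d/8$ by R2, A3 gives $\eta_k\le16/(\omega d)<23$ for $k>k_0$.

Now take a window of at most $h$ consecutive indices beyond $k_0$, and an index $k$ in it. Apply (7) to $W_{k-1}$ with $v=x_k$. For each earlier $j$ in the window, $z_j$ is a combination of samples of the window with coefficient one on $x_k$. By R2, $|z_j|^2\ge r/4$. Thus

$$1>\eta_kx_k^TW_{k-1}x_k\ge\frac r4\,\eta_k\sum_{j<k,\ j\text{ in the window}}\eta_j.$$

The running sum of the gains in the window is at most 24 when it first exceeds one, and every later gain is at most $4/r$. The window total is therefore at most $24+4h/r\le25$. Summing over windows proves the lemma. ∎

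THEOREM 3. *Let $d\ge C$, $1/d\le\mu\le1/2$, $\mu\sqrt\kappa\ge C$ and $\log\kappa\le cd$. For the matrix $A$ above, under A2, the following holds with probability at least $1-e^{-cd}$. No choice of $\alpha_0>0$ and of nonnegative gains satisfying A3 makes the iterate of (1) accurate at any $k\le c\mu d\sqrt\kappa$. The gains may depend on $A$ and on the entire sample sequence.*

PROOF. Pad with zero gains up to $N=\lfloor c\mu d\sqrt\kappa\rfloor$, and suppose that $W_N$ is accurate. Then $\|W_N\|\ge\sqrt\kappa/2$, so $k_0$ exists. Put $w=\alpha_{k_0}$ and $S=\sum_{k>k_0}\eta_k$. By (3), $wI\preceq W_{k_0}\preceq(w+1)I$.

If $w\le\sqrt\kappa/8$, then $\sqrt\kappa/2\le\|W_N\|\le w+1+S$, so $S\ge\sqrt\kappa/4$.

If $w>\sqrt\kappa/8$, then accuracy, (3) and $\gamma_k\le\eta_k/\mu$ give

$$\tfrac12A^{1/2}\preceq W_N^{-1}\preceq\frac8{\sqrt\kappa}I+\frac1\mu\sum_{k>k_0}\eta_kx_kx_k^T.$$

Taking the trace over $E$ yields $16n/\sqrt\kappa\le8n/\sqrt\kappa+2048nS/(\mu\kappa)$.

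In both cases $S\ge\mu\sqrt\kappa/256$. For small $c$ and large $C$, this contradicts Lemma 8. ∎

## 5 Consequences for the Eigenvectors and Eigenvalues of $A^{-1}B$

The method of [1] returns $\Phi=WV$, where $V$ estimates the orthogonal eigenvector matrix of $WBW$. Our results carry over to this product. Let $B$ be positive definite, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^{-1}B$.

COROLLARY 1. *Let $W$ be positive definite, $V$ orthogonal and $\Phi=WV$.*

1) *Suppose $\|WAW-I\|\le\varepsilon$, as in part 2 of Theorem 1, and $V$ diagonalizes $WBW$ in decreasing order. Then $\|\Phi^TA\Phi-I\|\le\varepsilon$, and $\Phi^TB\Phi$ is diagonal with $i$th entry in $[(1-\varepsilon)\lambda_i,(1+\varepsilon)\lambda_i]$.*
2) *If $\|\Phi^TA\Phi-I\|\le3/4$, then $W$ is accurate. Hence the lower bounds of Theorems 2 and 3, under their hypotheses, apply to the two-stage method however the orthogonal matrix $V$ is computed.*

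PROOF. The pencils $(A,B)$ and $(WAW,WBW)$ have the same eigenvalues, so part 1 follows from the Courant–Fischer theorem. In part 2 we have $\frac14W^{-2}\preceq A\preceq4W^{-2}$. Take square roots, which preserves the order, and invert. ∎

## 6 Concluding Remarks

For Gaussian data, large $\kappa$ and $d\ge C\log^4\kappa$, the recursion (2) with the best admissible gains needs $\Theta(d\log\kappa)$ samples to approximate $A^{-1/2}$ within a factor of two. A schedule fixed in advance achieves this, and knowledge of the data does not help. Tying the two gains, with a fixed margin of definiteness, raises the requirement to $\Omega(d\sqrt\kappa)$.

Some questions remain open. For the stronger goal $WAW\approx I$, our bounds are $\Omega(d\log\kappa)$ and $O(d\log^2\kappa)$, and we have not closed this gap. The lower bounds do not cover negative gains or rank-one steps that destroy definiteness. Finally, the schedule requires bounds on the spectrum, is analyzed in exact arithmetic, and guarantees only its final iterate. We do not know whether comparable bounds can hold at every instant.

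## References

[1] C. Chatterjee and V.P. Roychowdhury, "An Adaptive Stochastic Approximation Algorithm for Simultaneous Diagonalization of Matrix Sequences With Applications," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 19, no. 3, pp. 282-287, 1997.

[2] H. Abrishami Moghaddam and Kh. Amiri Zadeh, "Fast Adaptive Algorithms and Networks for Class-Separability Features," *Pattern Recognition*, vol. 36, 2003.

[3] A. Godichon-Baggioni, W. Lu, and B. Portier, "A Full Adagrad Algorithm With O(Nd) Operations," arXiv:2405.01908, 2024.

[4] N. Hale, N.J. Higham, and L.N. Trefethen, "Computing $A^\alpha$, $\log(A)$, and Related Matrix Functions by Contour Integrals," *SIAM J. Numerical Analysis*, vol. 46, pp. 2505-2523, 2008.

[5] S. Shumeli, P. Drineas, and H. Avron, "Low-Rank Updates of Matrix Square Roots," arXiv:2201.13156, 2022.

[6] R.E. Kalman, "A New Approach to Linear Filtering and Prediction Problems," *J. Basic Engineering*, vol. 82, pp. 35-45, 1960.

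[7] G.C. Goodwin and K.S. Sin, *Adaptive Filtering Prediction and Control.* Englewood Cliffs, N.J.: Prentice Hall, 1984.

[8] D.J. Newman, "Rational Approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11-14, 1964.

[9] D. Ingerman, V. Druskin, and L. Knizhnerman, "Optimal Finite Difference Grids and Rational Approximations of the Square Root I. Elliptic Problems," *Comm. Pure and Applied Math.*, vol. 53, pp. 1039-1066, 2000.

[10] H.S. Wall, "Polynomials Whose Zeros Have Negative Real Parts," *American Math. Monthly*, vol. 52, pp. 308-322, 1945.

[11] K.R. Davidson and S.J. Szarek, "Local Operator Theory, Random Matrices and Banach Spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317-366. Amsterdam: North-Holland, 2001.

[12] B. Laurent and P. Massart, "Adaptive Estimation of a Quadratic Functional by Model Selection," *Annals of Statistics*, vol. 28, pp. 1302-1338, 2000.
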